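\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notas}[thm]{Notations}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Sp}{Sp}

\title{Optimistic Gradient Descent Ascent in Zero-Sum Bilinear Games:\\
a Short Proof of the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Montbrun and Renault determined the behavior of Optimistic Gradient Descent Ascent in every unconstrained zero-sum bilinear game: the step size threshold, the limit, and the exact geometric ratio of convergence, with an explicit constant. We give a short proof of their theorem in full. All its convergence statements follow from the contraction of one quadratic form, which is checked by an expansion and two elementary inequalities. The argument is real throughout, and needs no eigenspace decomposition or Jordan form of the iteration matrix and no solution formula. It also gives a smaller constant, which does not depend on the intermediate singular values of the payoff matrix.
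\end{abstract}

\section{Introduction}

Training a generative adversarial network amounts to looking for a saddle point of a payoff $g(x,y)$, which one player maximizes in $x$ and the other minimizes in $y$. Simultaneous gradient steps may fail at this task: for $g(x,y)=xy$ they spiral away from the origin. Optimistic Gradient Descent Ascent (OGDA), which goes back to Popov \cite{popov} and was applied to adversarial networks in \cite{disz}, uses twice the current gradient minus the previous one. Its basic test case is the bilinear payoff $g(x,y)=x^TAy$ on $\R^n\times\R^p$.

For such payoffs, Daskalakis \textit{et al.} \cite{disz} showed that the last iterate comes close to equilibrium when the step size $\eta$ is small. Exponential rates were obtained in \cite{ls,mop} for square invertible matrices, and in \cite{peng} for rectangular ones. De Montbrun and Renault \cite[Theorem 2.4]{dmr} then treated every matrix, every initialization and every $\eta$ below the stability threshold, with the exact ratio and an explicit constant. Their proof describes all complex eigenspaces of the iteration matrix, counts their dimensions and bounds the angles between them. A separate study of generalized eigenspaces handles the step sizes for which this matrix is not diagonalizable.

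We replace these steps by one inequality $V_{t+1}\le\lambda^2V_t$, where $V_t$ is an explicit quadratic function of the last two iterates. The same formula works for all stable step sizes, whether or not the iteration matrix is diagonalizable. The exact ratio enters only through the signs of two polynomials of degree two.

Section \ref{sec_conv} states the result of \cite{dmr} as Theorem \ref{thm_main}, followed by the sharper estimate from which we deduce it. Section \ref{sec_comments} compares our argument with the earlier ones, and section \ref{sec_affine} adds linear terms to the payoff. The general-sum results of \cite{dmr} are not discussed. The Appendix contains the complete proof, which relies on none of the papers cited.

\bigskip
\noindent\textbf{Other Related Works:}

The closest alternative analyses are due to Anagnostides and Penna. In \cite{ap1} they solve the recursion in closed form for $\eta<1/(2\|A\|)$, and obtain in this range the exact ratio and the description of the limit as an orthogonal projection. In \cite{ap2} they use the $Z$-transform to find the threshold $1/(\sqrt3\|A\|)$ for square invertible $A$. Zhang and Yu \cite{zy} derive exact stability regions and optimal asymptotic ratios from Schur's criterion. Characteristic roots are also used by Shehu \cite{shehu}, who computes thresholds for related splitting methods on planar rotations.

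The use of a Lyapunov function for OGDA is classical in the monotone setting \cite{popov,mt}, and potentials giving sublinear last-iterate rates appear in \cite{gpd,gtg,coz}. In particular, Golowich \textit{et al.} \cite{gpd} correct the iterate by a matrix-dependent term before taking its norm, as we do. For quadratic certificates of linear rates found by semidefinite programming, see \cite{tvl,zblg}. Our contribution is the particular form (\ref{eq_V}), which we have not seen elsewhere, and the proof it yields.

\begin{notas}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, $\|\cdot\|$ for the Euclidean and operator norms, $\Sp$ for the spectrum and $I$ for the identity. For a symmetric positive semi-definite $P$, the associated seminorm is $\|z\|_P=\sqrt{\langle z,Pz\rangle}$. A term multiplied by a vanishing indicator is read as $0$.
\end{notas}

\section{Zero-Sum Bilinear Games}

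\subsection{OGDA for the payoff $x^TAy$}

Fix a nonzero matrix $A\in\R^{n\times p}$ and a step size $\eta>0$. The Nash equilibria of the zero-sum game $x^TAy$ form the subspace $\Ker(A^T)\times\Ker(A)$.

\begin{defi}
Starting from arbitrary $(x_0,y_0)$ and $(x_{-1},y_{-1})$, OGDA computes for $t\ge0$
\[
x_{t+1}=x_t+\eta A(2y_t-y_{t-1}),\qquad y_{t+1}=y_t-\eta A^T(2x_t-x_{t-1}).
\]
\end{defi}

In terms of $z_t=(x_t,y_t)$, this is
\begin{equation}\label{eq_ogda}
z_{t+1}=z_t+J(2z_t-z_{t-1}),\qquad\text{where } J=\eta\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}=-J^T .
\end{equation}
The set of equilibria is $\Ker(J)$, and the fixed points of the iteration $\Lambda:(z_t,z_{t-1})\mapsto(z_{t+1},z_t)$ are the pairs $(z,z)$ with $Jz=0$. So the distance $D$ from the initialization to $\Ker(\Lambda-I)$ is given by
\[
D^2=\min_{z\in\Ker(J)}\left(\|z_0-z\|^2+\|z_{-1}-z\|^2\right).
\]
We denote by $z_\infty=(x_\infty,y_\infty)$ the orthogonal projection of $z_0$ onto $\Ker(J)$. Its components are the orthogonal projections of $x_0$ onto $\Ker(A^T)$ and of $y_0$ onto $\Ker(A)$.

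\begin{defi}
Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest positive eigenvalues of $AA^T$, and put $s_{\min}=\eta^2\mu_{\min}$ and $s_{\max}=\eta^2\mu_{\max}$. Define $\lambda_{\max}=\max\{\lambda_*,\lambda_{**}\}$, where $\lambda_*,\lambda_{**}\ge0$ are given by
\[
\lambda_*^2=\mathbf 1_{s_{\min}\le\frac14}\;\frac{1+\sqrt{1-4s_{\min}}}{2},\qquad
\lambda_{**}^2=\mathbf 1_{s_{\max}\ge\frac14}\left(2s_{\max}+\sqrt{4s_{\max}^2-s_{\max}}\right).
\]
For $s\ge0$ with $s\ne\frac14$, define also
\[
\Gamma(s)=\sqrt{\frac{2}{1-\sqrt{q(s)}}},\qquad\text{where }
q(s)=\frac{1+5s}{2+s}\ \text{ if } s<\tfrac14,\quad
q(s)=\frac{2+s}{1+5s}\ \text{ if } s>\tfrac14 .
\]
\end{defi}

We have $\lambda_*^2>\frac12$ if $s_{\min}<\frac14$, and $\lambda_{**}^2>\frac12$ if $s_{\max}>\frac14$. Hence
\begin{equation}\label{eq_half}
\lambda_{\max}\ge 1/\sqrt2,\quad\text{with equality if and only if } s_{\min}=s_{\max}=\tfrac14 .
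\end{equation}
Moreover $\lambda_*<1$, while $2s+\sqrt{4s^2-s}$ increases on $[\frac14,\infty)$ and equals $1$ at $s=\frac13$. Hence
\begin{equation}\label{eq_third}
\lambda_{\max}-1\ \text{ has the sign of }\ s_{\max}-\tfrac13 .
\end{equation}

\subsection{Convergence of OGDA}\label{sec_conv}

The mechanism is easiest to see for $A=(1)$ and $\eta<\frac12$. Put $M=\frac12I+J$, $\tau=\sqrt{1/4-\eta^2}$ and $u_t=Mz_t-Jz_{t-1}$. Then $z_{t+1}=Mz_t+u_t$ and $u_{t+1}=Mu_t+\tau^2z_t$. Since $M+M^T=I$ and $M^TM=(\frac12-\tau^2)I$, the quantity $V_t=\|u_t\|^2+\tau^2\|z_t\|^2$ satisfies
\[
V_{t+1}=\tfrac12V_t+2\tau^2\langle u_t,z_t\rangle\le\left(\tfrac12+\tau\right)V_t=\lambda_{\max}^2V_t .
\]
To prove the general theorem, we shall replace the weight $\tau^2$ by a suitable matrix.

\begin{thm}[de Montbrun and Renault \cite{dmr}]\label{thm_main}
If $\eta>\frac1{\sqrt{3\mu_{\max}}}$, OGDA fails to converge for some initialization. If $\eta<\frac1{\sqrt{3\mu_{\max}}}$, the following holds for every initialization.\footnote{The statement in \cite{dmr} uses $\Sp(AA^T)\cup\Sp(A^TA)$ in place of $\Sp(AA^T)$. Only positive eigenvalues play a role, so the two statements are the same.}
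\begin{enumerate}
\item[1)] The sequence $(z_t)$ converges to the Nash equilibrium $z_\infty$.
\item[2)] If $\eta<\frac1{2\sqrt{\mu_{\max}}}$, in which case $\lambda_{\max}=\lambda_*$, then with $C=\Gamma(\eta^2\mu_{\max})$,
\begin{equation}\label{eq_rate}
\forall t\ge0,\qquad\|z_t-z_\infty\|\le C\,D\,\lambda_{\max}^t .
\end{equation}
\item[3a)] If $\eta\ge\frac1{2\sqrt{\mu_{\max}}}$ and $\frac1{4\eta^2}\notin\Sp(AA^T)$, then {\rm(\ref{eq_rate})} holds with
\[
C=\max\left\{\mathbf 1_{s_{\min}<\frac14}\,\Gamma(\eta^2\mu_*),\ \mathbf 1_{s_{\max}>\frac14}\,\Gamma(\eta^2\mu_{**})\right\},
\]
where $\mu_*$ is the largest eigenvalue of $AA^T$ below $\frac1{4\eta^2}$, and $\mu_{**}$ is the smallest one above it.
\item[3b)] If $\eta\ge\frac1{2\sqrt{\mu_{\max}}}$ and $\frac1{4\eta^2}\in\Sp(AA^T)$, then for each $\lambda>\lambda_{\max}$ there is a constant $C'$ with $\|z_t-z_\infty\|\le C'D\lambda^t$ for all $t\ge0$.
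\end{enumerate}
\end{thm}

Parts 1) to 3b) all follow from a single estimate.

\begin{pro}\label{pro_upper}
Let $\eta<\frac1{\sqrt{3\mu_{\max}}}$, and let $\lambda\in[\lambda_{\max},1]$ with $\lambda>1/\sqrt2$. For every initialization and every $t\ge0$,
\[
\|z_t-z_\infty\|\le\sqrt{\frac5m}\;D\,\lambda^t,\qquad\text{where } m=\max\left\{|1-4\eta^2\mu_{\max}|,\ \frac{(2\lambda^2-1)^2}{3}\right\}>0 .
\]
\end{pro}

The divergence statement, and also the optimality of the ratio, come from one explicit trajectory.

\begin{pro}\label{pro_lower}
For every $\eta>0$, some solution of {\rm(\ref{eq_ogda})} in $\Ker(J)^\perp$ satisfies $z_0\ne0$ and $\|z_t\|=\lambda_{\max}^t\|z_0\|$ for all $t\ge0$.
\end{pro}

The two propositions are proved in sections \ref{app_upper} and \ref{app_lower}, and the theorem in section \ref{app_thm}.

\subsection{Comments on Theorem \ref{thm_main} and its proof}\label{sec_comments}

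\begin{enumerate}[label=\alph*),wide]
\item In cases 2) and 3a), the constant $\sqrt{5/m}$ is strictly smaller than $C$, as shown in section \ref{app_thm}. It can be much smaller: $C$ tends to infinity whenever an eigenvalue of $AA^T$ approaches $\frac1{4\eta^2}$, whereas $m$ is unaffected by the eigenvalues between $\mu_{\min}$ and $\mu_{\max}$.

\item By (\ref{eq_half}) and Proposition \ref{pro_upper}, part 3b) remains true with $\lambda=\lambda_{\max}$, unless $\frac1{4\eta^2}$ is the only positive eigenvalue of $AA^T$. This exception cannot be removed. In that case $M=\frac12I+J$ satisfies $M^2=J$ and $M^TM=\frac12I$ on $\Ker(J)^\perp$. For $v\ne0$ in this subspace, $z_t=tM^tv$ solves (\ref{eq_ogda}), and $\|z_t\|=t\lambda_{\max}^t\|v\|$ for $t\ge0$.

\item Table \ref{table} lists the earlier exact analyses, all of which work with the characteristic roots of the recursion. Locating these roots gives the asymptotic ratio, but a bound such as (\ref{eq_rate}) requires more, because roots collide when $\frac1{4\eta^2}\in\Sp(AA^T)$. This collision is behind the angle estimates and Jordan blocks of \cite{dmr}, and the inverse square root in the formula of \cite{ap1}. The coefficients of our quadratic form are polynomials in $J$, and the collision has no effect on its contraction.
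\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|p{4.7cm}|}
\hline
Reference & Matrix & $\eta\|A\|$ below & Rate as stated & Tools\\
\hline
\cite{zy} & any & $1/\sqrt3$ & asymptotic & characteristic polynomial, Schur's criterion\\
\hline
\cite{ap1} & any & $1/2$ & asymptotic & closed form, simultaneous diagonalization\\
\hline
\cite{ap2} & invertible & $1/\sqrt3$ & asymptotic & poles of the $Z$-transform\\
\hline
\cite{dmr} & any & $1/\sqrt3$ & explicit except in 3b) & eigenspaces and their angles, Jordan form\\
\hline
Here & any & $1/\sqrt3$ & explicit & one quadratic form\\
\hline
\end{tabular}
\caption{Exact analyses of OGDA in zero-sum bilinear games}\label{table}
\end{table}

\subsection{Payoffs $x^TAy+b^Tx+c^Ty+d$}\label{sec_affine}

Linear terms in the payoff add the constant vector $h=\eta(b,-c)$ to the right-hand side of (\ref{eq_ogda}), and the equilibria become the solutions of $Jz+h=0$. Any limit of OGDA solves this equation, so convergence is impossible when there is no equilibrium. If $z^*$ is an equilibrium, then $(z_t-z^*)$ satisfies (\ref{eq_ogda}). As observed in \cite[Theorem 2.5]{dmr}, all the results therefore carry over, with $z^*+\Ker(J)$ in place of $\Ker(J)$.

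\section{Conclusion}

The limit of OGDA in a zero-sum bilinear game, its exact ratio and an explicit constant all follow from the contraction of one quadratic form. The constant obtained in this way improves on that of \cite{dmr}. It also shows that the bound holds with the exact ratio for all stable step sizes, except when every nonzero singular value of $A$ equals $\frac1{2\eta}$.

\appendix
\section{Appendix: Proofs}

Since $J$ is skew-symmetric, $H=\Img(J)$ is the orthogonal complement of $\Ker(J)$. We regard $J$ and
\[
S=J^TJ=-J^2,\qquad M=\tfrac12I+J,\qquad Q=\tfrac14I-S
\]
as operators on $H$. As $S$ is the restriction of $\eta^2\,\mathrm{diag}(AA^T,A^TA)$ to $H$, its extreme eigenvalues are $s_{\min}$ and $s_{\max}$. All the operators on $H$ used below are polynomials in $J$, so they commute. We have
\begin{equation}\label{eq_M}
M^2=J+Q,\qquad M^TM=\tfrac14I+S=\tfrac12I-Q,
\end{equation}
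and (\ref{eq_ogda}) reads $z_{t+1}=2Mz_t-Jz_{t-1}$ for sequences in $H$.

\subsection{Proof of Proposition \ref{pro_upper}}\label{app_upper}

\subsubsection{A first-order system on $H$}

Let $\Pi$ be the orthogonal projection of $\R^{n+p}$ onto $\Ker(J)$, so that $\Pi J=J\Pi=0$. By (\ref{eq_ogda}), $\Pi z_t=z_\infty$ for all $t\ge0$, and $(z_t-\Pi z_t)_{t\ge-1}$ is again a solution of (\ref{eq_ogda}). We replace $(z_t)$ by this solution, keeping the value of $D$. Since $\Pi z$ is the point of $\Ker(J)$ nearest to $z$, we now have
\[
z_t\in H\ \text{ for all } t\ge-1,\qquad z_\infty=0,\qquad\|z_0\|^2+\|z_{-1}\|^2\le D^2 .
\]
For $t\ge0$ put $u_t=Mz_t-Jz_{t-1}$. Using $M^2=J+Q$, we get
\begin{equation}\label{eq_system}
z_{t+1}=Mz_t+u_t,\qquad u_{t+1}=Mu_t+Qz_t .
\end{equation}

\subsubsection{The quadratic form}

Put $r=\lambda^2\in(\frac12,1]$, $\tau=r-\frac12\in(0,\frac12]$ and $\kappa=4r-1\in(1,3]$. Define the symmetric operators
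\[
P=\frac{r^2I-\kappa S}{4r},\qquad N=\frac{(r^2-r)I+S}{4r},\qquad W=P+N .
\]
They satisfy
\begin{equation}\label{eq_PN}
P-N=Q,\qquad P+\kappa N=\tau^2I .
\end{equation}

The operators $N$ and $P$ are positive semi-definite. Indeed, the smallest eigenvalues of $4rN$ and $4rP$ are the values at $X=r$ of
\[
X^2-X+s_{\min}\qquad\text{and}\qquad X^2-4s_{\max}X+s_{\max}.
\]
The first polynomial has no real root if $s_{\min}>\frac14$, and otherwise its largest root is $\lambda_*^2$. The second has no real root if $s_{\max}<\frac14$, and otherwise its largest root is $\lambda_{**}^2$. So both are nonnegative at $r\ge\lambda_{\max}^2$. We can therefore define
\begin{equation}\label{eq_V}
V_t=\|u_t\|^2+\|z_t\|_W^2=\|u_t\|^2+\|z_t\|_P^2+\|z_t\|_N^2 .
\end{equation}

\begin{lemma}\label{lem_key}
For all $t\ge0$, $V_{t+1}\le rV_t$.
\end{lemma}

\begin{proof}
Write $z=z_t$ and $u=u_t$. By (\ref{eq_system}),
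\[
V_{t+1}=\langle u,(M^TM+W)u\rangle+2\langle u,(M^TQ+WM)z\rangle+\langle z,(Q^2+WM^TM)z\rangle .
\]
From (\ref{eq_M}), $W+Q=2P$ and $W-Q=2N$, the three operators are
\begin{align*}
M^TM+W&=\tfrac12I+(W-Q)=\tfrac12I+2N,\\
M^TQ+WM&=\tfrac12(W+Q)+(W-Q)J=P+2NJ,\\
Q^2+WM^TM&=\tfrac12W-2NQ=\tfrac12P+2NS .
\end{align*}
Since $\langle z,NSz\rangle=\|Jz\|_N^2$, the terms containing $N$ form a square:
\begin{equation}\label{eq_identity}
V_{t+1}=\tfrac12\|u\|^2+\tfrac12\|z\|_P^2+2\langle u,Pz\rangle+2\|u+Jz\|_N^2 .
\end{equation}
Expanding $\|u-\tau z\|_P^2\ge0$ and $\|ru-\tau Jz\|_N^2\ge0$, and using $2(\tau+r)=\kappa$, we get
\[
2\langle u,Pz\rangle\le\frac1\tau\|u\|_P^2+\tau\|z\|_P^2,\qquad
2\|u+Jz\|_N^2\le\frac\kappa\tau\|u\|_N^2+\frac\kappa r\|Jz\|_N^2 .
\]
By (\ref{eq_PN}), the two terms in $u$ on the right add up to $\tau\|u\|^2$. Also,
\[
r\|z\|_N^2-\frac\kappa r\|Jz\|_N^2=4\langle z,NPz\rangle\ge0,
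\]
because $N$ and $P$ are positive semi-definite and commute. As $\frac12+\tau=r$, identity (\ref{eq_identity}) gives $V_{t+1}\le r\|u\|^2+r\|z\|_P^2+r\|z\|_N^2=rV_t$.
\end{proof}

\subsubsection{Comparison with the Euclidean norm}

By Cauchy--Schwarz and $s_{\max}<\frac13$,
\[
\|u_0\|^2\le(\|M\|^2+\|J\|^2)D^2=\left(\tfrac14+2s_{\max}\right)D^2\le D^2 .
\]
By (\ref{eq_PN}) and $\kappa\ge1$, we have $\|z_0\|_W^2\le\tau^2\|z_0\|^2\le\frac14D^2$. Hence $V_0\le\frac54D^2$.

The operator $W$ is an affine function of $S$ with slope $\frac{1-\kappa}{4r}<0$. Its smallest eigenvalue is thus $w=\alpha+\beta$, where $\alpha,\beta\ge0$ are the eigenvalues of $P$ and $N$ on $\Ker(S-s_{\max}I)$. By (\ref{eq_PN}) and $\kappa\le3$,
\[
w\ge|\alpha-\beta|=\left|\tfrac14-s_{\max}\right|\qquad\text{and}\qquad3w\ge\alpha+\kappa\beta=\tau^2,
\]
that is, $4w\ge m$. Lemma \ref{lem_key} now yields
\[
m\|z_t\|^2\le4V_t\le4r^tV_0\le5D^2\lambda^{2t},
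\]
which proves the proposition.\qed

\subsection{Proof of Proposition \ref{pro_lower}}\label{app_lower}

If $\lambda_{\max}=\lambda_*$, let $s=s_{\min}\le\frac14$ and $R=\sqrt{1/4-s}\;I$. Otherwise, let $s=s_{\max}\ge\frac14$ and $R=\sqrt{1-1/(4s)}\;J$. The nonzero subspace $F=\Ker(S-sI)$ of $H$ is invariant under $J$. On $F$ we have $J^2=-sI$, so $R^2=Q$ in both cases. By (\ref{eq_M}), the operator $L=M+R$ satisfies on $F$
\[
L^2-2ML+J=R^2-M^2+J=0 .
\]
Thus for any nonzero $v\in F$, the sequence $z_t=L^{t+1}v$, $t\ge-1$, solves (\ref{eq_ogda}).

For nonzero $z\in F$ we have $\langle z,Jz\rangle=0$ and $\|Jz\|^2=s\|z\|^2$. So, according to the case, $\|Lz\|^2/\|z\|^2$ equals
\[
\left(\tfrac12+\sqrt{\tfrac14-s}\right)^2+s=\lambda_*^2\qquad\text{or}\qquad
\tfrac14+\left(\sqrt s+\sqrt{s-\tfrac14}\right)^2=\lambda_{**}^2 .
\]
Each step therefore multiplies the norm by exactly $\lambda_{\max}$.\qed

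\subsection{Proof of Theorem \ref{thm_main}}\label{app_thm}

If $\eta>1/\sqrt{3\mu_{\max}}$, then $\lambda_{\max}>1$ by (\ref{eq_third}), and the trajectory of Proposition \ref{pro_lower} is unbounded.

Let $\eta<1/\sqrt{3\mu_{\max}}$, so that $\lambda_{\max}<1$. By (\ref{eq_half}), Proposition \ref{pro_upper} applies to every $\lambda\in(\lambda_{\max},1)$. This proves 1) and 3b), since the bound for one $\lambda$ implies the bound for all larger ones.

In cases 2) and 3a) we have $s_{\max}\ne\frac14$, so by (\ref{eq_half}) Proposition \ref{pro_upper} applies to $\lambda=\lambda_{\max}$. It remains to compare the constants. Put $s=s_{\max}$ in case 2), and $s=\eta^2\mu_{**}\in(\frac14,s_{\max}]$ in case 3a). In both cases $C\ge\Gamma(s)$ and $0<|1-4s|\le|1-4s_{\max}|\le m$. With $q=q(s)\in(0,1)$,
\[
C^2\ge\frac{2(1+\sqrt q)}{1-q}\ge\frac{2(1+q)}{1-q}=\frac{6+12s}{|1-4s|}>\frac5m .
\]
This proves (\ref{eq_rate}).\qed

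\end{document}
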